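\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\Vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ptr}{ptr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Gr}{Gr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newtheorem{Def}{\textbf{Definition}}
\newtheorem{Theorem}{\textbf{Theorem}}
\newtheorem{Lemma}{\textbf{Lemma}}
\newtheorem{Corollary}{\textbf{Corollary}}

\begin{document}
\title{Exact Volume-Preserving Embedding of Finite Sets in the Grassmann Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compressive sensing relies on measurement matrices that nearly preserve lengths. Shi, Zhang, Li and Wang replaced length by volume, and showed that a Gaussian matrix nearly preserves the volumes in each of $L$ given $k$-dimensional subspaces. Their number of measurements tends to infinity as the error tends to zero. We ask how many measurements are needed when no error is allowed and the matrix may be designed for the subspaces. Semidefinite rank reduction gives about $k\sqrt L$. We prove that $k+2L+2$ measurements always suffice to preserve the $k$-dimensional volumes exactly, and that the optimal number in the worst case is $k+\Theta(\min\{L,k\sqrt L\})$. The answer is the same for every error up to $1/L$. When $k$ and $L/k^2$ tend to infinity, the optimal number for exact preservation is $(1+o(1))k\sqrt L$. The upper bound is a rank reduction theorem for determinantal equations, and rests on an inertia inequality for real block matrices with symmetric blocks.
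\end{abstract}

\begin{IEEEkeywords}
stable embedding, Grassmann manifold, volume, rank reduction, principal minor, partial transpose
\end{IEEEkeywords}

\section{Introduction}

In compressive sensing, a signal $x\in\R^N$ is observed through $y=\Phi x$, where the measurement matrix $\Phi\in\R^{M\times N}$ has few rows. The usual requirement on $\Phi$ is that
\begin{equation}
(1-\delta)\|x\|^2\le\|\Phi x\|^2\le(1+\delta)\|x\|^2
\end{equation}
for all signals of interest. For sparse signals this is the restricted isometry property \cite{CT}, and it has been extended to finite unions of subspaces \cite{BD}.

Shi, Zhang, Li and Wang \cite{SZLW} regard a union of $L$ subspaces of dimension $k$ as a finite set in the Grassmann manifold, and measure parallelotopes instead of vectors. They call $\Phi$ a volume-based stable embedding if it multiplies the volumes in all the subspaces by a common factor $e^A$, up to an error $e^{\pm\eps}$. For $k$-dimensional volumes and $\eps\le1$, their concentration inequality and a union bound show that a Gaussian matrix with $O(\eps^{-2}k\log 2L)$ rows has this property. Random projections are also known to preserve, approximately, the volumes spanned by subsets of a point set \cite{Magen,MZ}, and distances and angles between subspaces \cite{LLG,JLG}.

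All these bounds diverge as $\eps\to0$. However, preserving the $k$-dimensional volumes in a $k$-dimensional subspace is a single equation in $\Phi$. It is therefore natural to ask how many rows are needed to satisfy $L$ such equations exactly. We have not found this question in the literature for $k\ge2$.

The closest earlier result is the rank reduction theorem of Barvinok \cite{Barvinok} and Pataki \cite{Pataki}. It settles the case $k=1$, where the equations are linear in $Q=\Phi^T\Phi$ and about $\sqrt{2L}$ rows are needed. For general $k$ it produces a matrix with about $k\sqrt L$ rows that is an isometry on every subspace. Its proof moves $Q$ along a line inside the solution set, and so cannot exploit the fact that only volumes matter: $\log\det$ is strictly concave, and a line on which the volume of a subspace is constant must fix its whole Gram matrix. Later rank reduction results \cite{SYZ,Tanti}, including the one behind Jain's sharp Johnson--Lindenstrauss bound \cite{Jain}, also control linear functions of $Q$. Peregudin \cite{Peregudin} studies several determinants at once, with the different aim of maximizing their mean over orthogonal projections of rank $k$.

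We obtain three results. First, $k+2L+2$ rows always suffice. Thus the dimension $k$ enters additively, and $o(k)$ subspaces can be mapped into $(1+o(1))k$ dimensions with no change of volume. The Barvinok--Pataki bound is improved by an unbounded factor whenever $L\to\infty$ and $L=o(k^2)$. For $L=k$, it drops from about $k^{3/2}$ to $3k+2$.

Second, the smaller of these two bounds is optimal: the number of rows needed beyond $k$ is of order $\min\{L,k\sqrt L\}$. This remains true if an error $\eps\le1/L$ is allowed.

Third, if $k$ is large and $L$ is much larger than $k^2$, the Barvinok--Pataki bound is sharp including its leading constant. In that range, preserving one number per subspace is as expensive as preserving all $k(k+1)/2$ inner products.

All matrices below are real. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. For a set $T$ of coordinates, $\R^T$ is the coordinate subspace and $Q_T$ is the principal submatrix of $Q$. The standard basis vectors are $e_a$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

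Section II collects the background. Section III states and discusses the results, and Section IV proves them from four lemmas. The appendices contain the proofs of the three longer lemmas.

\section{Preliminary Background}

\subsection{Volumes and Principal Angles}

The Grassmann manifold $\Gr(k,N)$ consists of the $k$-dimensional subspaces of $\R^N$. The volume of $S\in\R^{N\times d}$ is $\Vol_d(S)=\sqrt{\det(S^TS)}$. If $X\in\R^{N\times k}$ is an orthonormal basis of $\X\in\Gr(k,N)$ and $Q\succeq0$, put
\[
D_Q(\X)=\det(X^TQX).
\]
Every basis $S$ of $\X$ is $X$ times an invertible matrix, so
\begin{equation}\label{ratio}
\frac{\Vol_k(\Phi S)^2}{\Vol_k(S)^2}=D_Q(\X),\qquad Q=\Phi^T\Phi .
\end{equation}
If $X_1,X_2$ are orthonormal bases of $\X_1,\X_2\in\Gr(k,N)$, the principal angles satisfy \cite{MB}
\begin{equation}\label{sines}
\Vol_{2k}([X_1,X_2])=\prod_{l=1}^k\sin\theta_l(\X_1,\X_2).
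\end{equation}

\subsection{Rank Reduction for Linear Equations}

If $q$ linear equations in a symmetric matrix have a positive semidefinite solution, then they have one whose rank $r$ satisfies $r(r+1)/2\le q$ \cite{Barvinok,Pataki}. Apply this to $X_i^TQX_i=I_k$, $1\le i\le L$. It gives a matrix with
\begin{equation}\label{BP}
M\le\sqrt{k(k+1)L}
\end{equation}
rows that is an isometry on each of $L$ given points of $\Gr(k,N)$.

\subsection{Three Facts from Matrix Analysis}

Let $Y$ be a set of $k+1$ coordinates, and let $B=\adj(Q_Y)$ be the adjugate. Then $BQ_Y=\det(Q_Y)I$ and $\det B=(\det Q_Y)^k$. For a unit vector $x\in\R^Y$,
\begin{equation}\label{hyper}
D_Q(x^\perp\cap\R^Y)=x^TBx .
\end{equation}
This is the definition of $B$ when $x$ is a coordinate vector, and the general case follows by rotation.

For $K\succ0$, put $\eta(K)=\tr(K-I)-\log\det K$. Then
\begin{equation}\label{eta}
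\eta(K)\le1\quad\Longrightarrow\quad\|K-I\|_F^2\le32\,\eta(K).
\end{equation}
Indeed, $\eta(K)$ is the sum of $\mu-1-\log\mu\ge0$ over the eigenvalues $\mu$. The hypothesis forces $\mu\le4$, and there $\mu-1-\log\mu\ge(\mu-1)^2/32$ by Taylor's theorem.

Finally, let $\psi$ be smooth on $(0,\infty)$, let $\Lambda=\diag(\lambda_a)\succ0$, and let $K$ be symmetric. By the Daleckii--Krein formula \cite[Sec.~V.3]{Bhatia}, the first two derivatives of $\tr\psi(\Lambda+tK)$ at $t=0$ are
\begin{equation}\label{DK}
\sum_a\psi'(\lambda_a)K_{aa}
\qquad\text{and}\qquad
\sum_{a,b}\frac{\psi'(\lambda_a)-\psi'(\lambda_b)}{\lambda_a-\lambda_b}K_{ab}^2 ,
\end{equation}
where the quotient means $\psi''(\lambda_a)$ if $\lambda_a=\lambda_b$.

\section{Main Results}

\subsection{Formulating the Optimal Number of Measurements}

We use the embedding property of \cite[Def.~3]{SZLW}, for volumes of full dimension $k$.

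\begin{Def}
A matrix $\Phi\in\R^{M\times N}$ is an \emph{$(A,\eps)$-embedding} of a set $\mathcal G\subset\Gr(k,N)$ if
\[
\left|\log\frac{\Vol_k(\Phi S)}{\Vol_k(S)}-A\right|\le\eps
\]
for every basis $S$ of every $\X\in\mathcal G$. We denote by $M^*(k,L,\eps)$ the least $M$ such that, for every $N$, every set of at most $L$ points of $\Gr(k,N)$ has an $(A,\eps)$-embedding with $M$ rows for some $A$.
\end{Def}

Multiplying $\Phi$ by $e^{-A/k}$ makes $A=0$. By (\ref{ratio}), we are therefore looking for a matrix $Q\succeq0$ of small rank such that
\begin{equation}\label{constraint}
|\log D_Q(\X)|\le2\eps\qquad(\X\in\mathcal G).
\end{equation}
Clearly $M^*\ge k$, so the quantity of interest is $M^*-k$.

\subsection{The Exact Volume-Preserving Embedding}

\begin{Theorem}\label{upper}
For any $\X_1,\dots,\X_L\in\Gr(k,N)$ there is a matrix $\Phi\in\R^{M\times N}$ with
\begin{equation}
M\le k+2L+2
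\end{equation}
such that $\Vol_k(\Phi S)=\Vol_k(S)$ for every basis $S$ of every $\X_i$.
\end{Theorem}

Three comments describe the scope of the theorem.

1) It is a rank reduction theorem for determinantal equations. Let $X_i\in\R^{N\times k}$ and $b_i>0$, and suppose that the system
\[
\det(X_i^TQX_i)=b_i,\qquad1\le i\le L,
\]
has a solution $Q_0\succeq0$. Apply the theorem to the column spaces of the matrices $Q_0^{1/2}X_i$. Then $Q_0^{1/2}\Phi^T\Phi Q_0^{1/2}$ is a solution of rank at most $k+2L+2$. In particular, any $L$ nonzero $k\times k$ principal minors of a positive semidefinite matrix are shared by a positive semidefinite matrix of rank at most $k+2L+2$.

2) The volumes must have full dimension. Suppose that $\Phi$ preserves all $d$-dimensional volumes in $\X$, for some $1\le d<k$. Then the $d$ largest eigenvalues of $X^TQX$ have product one, and so do the $d$ smallest. Hence $X^TQX=I$. Now take $t$ disjoint blocks of $\lfloor k/2\rfloor$ coordinates, and one subspace containing each pair of blocks. These $\binom t2$ subspaces force $\rank Q\ge t\lfloor k/2\rfloor$. So for $d<k$ the bound (\ref{BP}) has the right order for all $L$.

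3) The subspaces must lie in a single Grassmann manifold. For even $k$, take $t$ disjoint blocks of $k/2$ coordinates, and suppose that $\Phi$ preserves the volume of each block and of each union of two blocks. By (\ref{sines}), the images of the blocks are pairwise orthogonal. Thus $\binom{t+1}2$ subspaces of two different dimensions can force $M\ge tk/2$.

The theorem also applies to the product of principal sines, which serves as a distance in \cite{SZLW}. This distance can be read exactly from compressed orthonormal bases.

\begin{Corollary}
Let $X_1,\dots,X_L$ be orthonormal bases of $\X_1,\dots,\X_L\in\Gr(k,N)$. There is a matrix $\Phi$ with at most $2k+L(L-1)+2$ rows such that
\[
\Vol_{2k}([\Phi X_i,\Phi X_j])=\prod_{l=1}^k\sin\theta_l(\X_i,\X_j)\qquad\text{for all }i,j.
\]
\end{Corollary}

To see this, apply Theorem \ref{upper} to those sums $\X_i+\X_j$ that have dimension $2k$, and use (\ref{sines}). For the other pairs both sides vanish.

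\subsection{Optimality of the Number of Measurements}

There are only $L$ equations, so the case $k=1$ might suggest that $k+O(\sqrt L)$ rows suffice. The next theorem rules this out.

\begin{Theorem}\label{lower}
(a) There is an absolute constant $c>0$ such that, for all $k,L\ge1$ and $\eps\ge0$,
\begin{equation}
M^*(k,L,\eps)\ge k+\left\lfloor c\min\{L,\ k\sqrt L,\ 1/\eps\}\right\rfloor ,
\end{equation}
where $1/0=\infty$.

(b) If $k\to\infty$ and $L/k^2\to\infty$, then $M^*(k,L,0)=(1+o(1))k\sqrt L$.
\end{Theorem}

Combining Theorem \ref{upper}, Theorem \ref{lower}(a) and (\ref{BP}) answers the question of Section I.

\begin{Corollary}
For all $k\ge1$, all $L$ larger than an absolute constant, and all $0\le\eps\le1/L$,
\begin{equation}
M^*(k,L,\eps)=k+\Theta\big(\min\{L,\ k\sqrt L\}\big).
\end{equation}
\end{Corollary}

\section{Proof of the Main Theorems}

\subsection{Proof of Theorem \ref{upper}}

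We minimize a concave substitute for the rank, and show that a point of large rank cannot satisfy the second-order condition for a minimum. Bounding sparsity in this way is familiar for linear measurements \cite{CXY}. The difficulty here is that the constraints contribute their own curvature, with multipliers of unknown signs and sizes. The three steps are the optimality conditions, an inertia inequality that controls this curvature, and a dimension count.

\subsubsection{Step 1. The Optimality Conditions}

Put $p=1/(k+4)$ and $f_i(Q)=\log D_Q(\X_i)$. For $\rho>0$ and $Q\succeq0$ define
\begin{equation}
F_\rho(Q)=\tr(Q^p)+\frac\rho2\sum_{i=1}^Lf_i(Q)^2 ,
\end{equation}
with value $+\infty$ if some $D_Q(\X_i)$ vanishes. The sublevel sets of $F_\rho$ are compact and $F_\rho(I)=N$, so a minimizer exists. Using a penalty spares us any regularity assumption on the equations $f_i=0$.

\begin{Lemma}\label{opt}
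Let $Q$ minimize $F_\rho$, and let $n=\rank Q$. There are orthogonal projectors $P_1,\dots,P_L\in\R^{n\times n}$ of rank $k$, real numbers $y_1,\dots,y_L$, and positive numbers $w_1,\dots,w_n$ such that
\begin{equation}\label{first}
\sum_iy_iP_i=\diag(w_1,\dots,w_n),
\end{equation}
and such that every symmetric $E$ with $\tr(P_iE)=0$ for all $i$ satisfies
\begin{equation}\label{second}
\sum_iy_i\tr(P_iEP_iE)\ge2(1-p)\sum_{a>b}w_aE_{ab}^2 .
\end{equation}
\end{Lemma}

The proof is in Appendix \ref{AppOpt}.

\subsubsection{Step 2. The Inertia Inequality}

Let $H=(H_{bb'})_{b,b'=1}^n$ be a block matrix with blocks of size $m\times m$. Its partial trace is the $m\times m$ matrix $\ptr H=\sum_bH_{bb}$.

\begin{Lemma}\label{inertia}
Suppose that $H$ is symmetric, that every block $H_{bb'}$ is symmetric, and that $\ptr H\succ0$. Then $H$ has more than $m/2$ positive eigenvalues, counted with multiplicity.
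\end{Lemma}

The proof is in Appendix \ref{AppInertia}. For $H\succeq0$, a known property of states with positive partial transpose gives $\rank H\ge m$ \cite{HSTT}. We need the indefinite case, with a bound independent of $n$. Symmetry of the blocks cannot be dropped: for $n=m$, the blocks $H_{bb'}=e_be_{b'}^T-\delta_{bb'}I/(2m)$ give $\ptr H=I/2$ and only one positive eigenvalue.

\subsubsection{Step 3. The Dimension Count}

Let $Q$ minimize $F_\rho$. We claim that its rank $n$ is at most $k+2L+2$. We may assume that $m=n-(k+3)$ is positive. Put $J=\{k+4,\dots,n\}$, and let $\mathcal Z$ be the space of $n\times n$ matrices whose rows outside $J$ vanish.

For an orthogonal projector $P$ of rank $k$, define
\begin{align}
q_P(Z)&=\tr(PZPZ^T)+\tr(PZPZ)+(\tr PZ)^2\nonumber\\
&=\sum_{a,b,a',b'}\big(P_{aa'}P_{bb'}+P_{ab'}P_{a'b}+P_{ab}P_{a'b'}\big)Z_{ab}Z_{a'b'} .\label{qP}
\end{align}
The term $(\tr PZ)^2$ will vanish on the matrices to which we apply (\ref{second}). It is included because it makes the coefficient in (\ref{qP}) symmetric in all four indices. Since $P^2=P$ and $\tr P=k$,
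\begin{equation}\label{contract}
\sum_b\big(P_{aa'}P_{bb}+2P_{ab}P_{a'b}\big)=(k+2)P_{aa'} .
\end{equation}

With the data of Lemma \ref{opt}, consider the quadratic form
\[
H(Z)=(1-p)\sum_{a\in J}\sum_{b\le k+3}w_aZ_{ab}^2-\sum_iy_i\,q_{P_i}(Z),\qquad Z\in\mathcal Z .
\]
Write its matrix in blocks indexed by the column indices $b,b'$. The entries of each block are indexed by $a,a'\in J$. By (\ref{qP}), the matrix and all its blocks are symmetric. By (\ref{contract}) and (\ref{first}),
\[
\ptr H=\big[(1-p)(k+3)-(k+2)\big]\diag(w_a)_{a\in J}=p\,\diag(w_a)_{a\in J}\succ0 .
\]
This is where we use that all the subspaces have the same dimension. By Lemma \ref{inertia}, $H$ has more than $m/2$ positive eigenvalues.

Now let $Z\in\mathcal Z$ satisfy the $L$ linear equations $\tr(P_iZ)=0$, and put $E=Z+Z^T$. Then $\tr(P_iE)=0$ and $\tr(P_iEP_iE)=2q_{P_i}(Z)$. Moreover $E_{ab}=Z_{ab}$ for $a\in J$ and $b\le k+3$. Hence (\ref{second}) gives $H(Z)\le0$. A form that is nonpositive on a subspace of codimension at most $L$ has at most $L$ positive eigenvalues. Therefore $m\le2L-1$, which proves the claim.

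Finally, choose a minimizer $Q_\rho$ for each $\rho$. Since $F_\rho(Q_\rho)\le N$,
\[
\tr(Q_\rho^p)\le N,\qquad\sum_if_i(Q_\rho)^2\le2N/\rho .
\]
Along some sequence $\rho\to\infty$, the matrices $Q_\rho$ converge to a matrix $Q\succeq0$. It has rank at most $k+2L+2$, and $D_Q(\X_i)=1$ for all $i$. Factoring $Q=\Phi^T\Phi$ and using (\ref{ratio}) proves Theorem \ref{upper}.

\subsection{Proof of Theorem \ref{lower}}

If the columns of $\Phi$ have unit length, then preserving the volume of a coordinate subspace forces its $k$ columns to be orthogonal. One equation then does the work of $\binom k2$. The task is to force unit lengths with few subspaces, all of dimension $k$.

\subsubsection{Step 1. Forcing the Column Lengths}

\begin{Lemma}\label{calib}
There is an absolute constant $c_0>0$ with the following property. Let $k,g\ge2$, and divide the coordinates of $\R^{1+gk}$ into a coordinate $0$ and groups $G_1,\dots,G_g$ of size $k$. There is a set $\mathcal C\subset\Gr(k,1+gk)$ with
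\[
|\mathcal C|\le5(k+1)(k+2)+5gk
\]
such that, whenever $0\le\delta\le c_0/k^2$ and $Q\succeq0$ satisfies $|\log D_Q(\X)|\le\delta$ for all $\X\in\mathcal C$,
\begin{equation}\label{diag}
\sum_{a\in G_j}|Q_{aa}-1|=O(k^2\delta)\qquad(1\le j\le g).
\end{equation}
\end{Lemma}

The proof is in Appendix \ref{AppCalib}.

\subsubsection{Step 2. Raising the Dimension}

\begin{Lemma}\label{core}
$M^*(k+1,L,\eps)\ge M^*(k,L,\eps)+1$.
\end{Lemma}

\begin{IEEEproof}
Given at most $L$ points $\X_i\in\Gr(k,N)$, let $\Phi$ be an $(A,\eps)$-embedding of the subspaces $\X_i\oplus\R e_{N+1}$ with $M=M^*(k+1,L,\eps)$ rows. Then $v=\Phi e_{N+1}\ne0$. Let $\Pi$ be the orthogonal projection onto $v^\perp\cong\R^{M-1}$. For every basis $S$ of $\X_i$,
\[
\Vol_{k+1}(\Phi[S,e_{N+1}])=\|v\|\Vol_k(\Pi\Phi S),\qquad\Vol_{k+1}([S,e_{N+1}])=\Vol_k(S).
\]
So the restriction of $\Pi\Phi$ to $\R^N$ is an $(A-\log\|v\|,\eps)$-embedding of the $\X_i$ into $\R^{M-1}$.
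\end{IEEEproof}

\subsubsection{Step 3. Covering the Pairs of Coordinates}

We first prove (a). Put
\[
n=\gamma\min\{L,k\sqrt L,1/\eps\},
\]
where $\gamma\in(0,1)$ is a sufficiently small absolute constant. It suffices to show that $M^*\ge k+n/4$ when $n\ge16$, since (a) then holds with $c=\gamma/16$.

If $k=1$, take the lines spanned by $e_a$ and by $e_a+e_b$ in $\R^{\lceil n\rceil}$. There are at most $4n^2\le L$ of them. Under (\ref{constraint}), every entry of $Q-I$ is $O(\eps)$. Hence $\|Q-I\|=O(\gamma)<1$, and $\rank Q\ge n\ge1+n/4$.

If $k\ge2$, let $\kappa$ be the largest even integer not exceeding $\min\{k,\sqrt n\}$, and put $g=\lceil n/\kappa\rceil\ge4$. Then $\kappa\ge\frac12\min\{k,\sqrt n\}$, and
\[
\kappa^2\le n\le g\kappa\le2n\le2\gamma L,\qquad g^2\le16\max\{n^2/k^2,n\}\le16\gamma L .
\]
Take the set $\mathcal C$ of Lemma \ref{calib} with $\kappa$ in place of $k$. Split each group into two halves, and add the subspace $\R^T$ for every union $T$ of two of the $2g$ halves. The total number of subspaces is $O(\gamma L)$, which is at most $L$.

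Let $Q\succeq0$ satisfy (\ref{constraint}) on this set. Lemma \ref{calib} applies with $\delta=2\eps$, because $\kappa^2\delta\le2n\eps\le2\gamma$. Each $T$ meets at most two groups, so
\[
\eta(Q_T)=\sum_{a\in T}(Q_{aa}-1)-\log\det Q_T=O(\kappa^2\delta).
\]
By (\ref{eta}), $\|Q_T-I\|_F^2=O(\kappa^2\delta)$. The sets $T$ cover all pairs of coordinates in $G=G_1\cup\dots\cup G_g$. Hence
\[
\|Q_G-I\|_F^2=O(g^2\kappa^2\delta)=O(\gamma n),
\]
which is at most $n/2$. Each zero eigenvalue of $Q_G$ contributes one to the left side, so $\rank Q\ge g\kappa-n/2\ge n/2$. Thus $M^*(\kappa,L,\eps)\ge n/2$, and Lemma \ref{core} gives
\[
M^*(k,L,\eps)\ge k-\kappa+n/2\ge k-\sqrt n+n/2\ge k+n/4 .
\]

We turn to (b), where the upper bound is (\ref{BP}). Fix an integer $s\ge2$. Erd\H{o}s and Hanani \cite{EH} proved that, as $t\to\infty$, the pairs of a $t$-element set can be covered by $(1+o(1))\binom t2/\binom s2$ subsets of size $s$. Put
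\[
t=\lfloor(s-1)\sqrt L\rfloor,\qquad h=\lfloor k/s\rfloor,\qquad g=\lceil th/k\rceil .
\]
The covering then has $(1-1/s+o(1))L$ members. In the space of Lemma \ref{calib}, represent the $t$ elements by disjoint blocks of $h$ coordinates in $G=G_1\cup\dots\cup G_g$. Each member of the covering gives $sh\le k$ coordinates, which we extend to a set $T\subset G$ of size $k$. Take these subspaces $\R^T$ together with $\mathcal C$. Since $|\mathcal C|=O(k^2+k\sqrt L)=o(L)$, there are eventually at most $L$ subspaces in all.

Suppose that $D_Q=1$ on all of them. Lemma \ref{calib} with $\delta=0$ gives $Q_{aa}=1$ for $a\in G$. So $\eta(Q_T)=0$ and $Q_T=I$ for every $T$. The principal submatrix of $Q$ on the $t$ blocks is therefore the identity, and
\[
M^*(k,L,0)\ge th=(1-1/s-o(1))\,k\sqrt L .
\]
Since $s$ is arbitrary, Theorem \ref{lower} follows.

\section{Conclusion}

Exact preservation of the volumes of $L$ subspaces of dimension $k$ takes $k+\Theta(\min\{L,k\sqrt L\})$ linear measurements in the worst case. For $1\ll L\ll k^2$ this is much less than isometry on each subspace requires, and for $L\gg k^2\gg1$ the two costs agree asymptotically.

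Several questions remain. We have not determined the leading constant of $M^*-k$ for $L\ll k^2$, or the dependence on larger errors $\eps$. The proof of Theorem \ref{upper} minimizes a nonconvex function, and we claim no efficient algorithm. It also uses real scalars through Lemma \ref{inertia}, and we do not know whether $k+O(L)$ complex measurements suffice for complex subspaces.

\appendices

\section{Proof of Lemma \ref{opt}}\label{AppOpt}

Write $Q=U\Lambda U^T$, where $U\in\R^{N\times n}$ has orthonormal columns and $\Lambda=\diag(\lambda_1,\dots,\lambda_n)$ with $\lambda_1\ge\dots\ge\lambda_n>0$. For a symmetric $E\in\R^{n\times n}$, put
\[
Q(t)=U\Lambda^{1/2}(I+tE)\Lambda^{1/2}U^T .
\]
This matrix is positive semidefinite for small $|t|$, so $F_\rho(Q(t))$ has a minimum at $t=0$.

Let $X_i$ be an orthonormal basis of $\X_i$, and put $Y_i=\Lambda^{1/2}U^TX_i$. The matrix $Y_i^TY_i=X_i^TQX_i$ is invertible because $F_\rho(Q)<\infty$. Thus $V_i=Y_i(Y_i^TY_i)^{-1/2}$ has $k$ orthonormal columns, and $P_i=V_iV_i^T$ is an orthogonal projector of rank $k$. We have
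\begin{align*}
f_i(Q(t))&=f_i(Q)+\log\det(I+tV_i^TEV_i)\\
&=f_i(Q)+t\tr(P_iE)-\tfrac12t^2\tr(P_iEP_iE)+o(t^2).
\end{align*}

Put $w_a=p\lambda_a^p$. Formula (\ref{DK}), with $\psi(x)=x^p$ and $K=\Lambda^{1/2}E\Lambda^{1/2}$, gives
\[
\tr(Q(t)^p)=\tr(Q^p)+t\sum_aw_aE_{aa}-\tfrac12t^2\sum_{a,b}\beta_{ab}E_{ab}^2+o(t^2),
\]
where
\[
\beta_{ab}=\beta_{ba}=p\lambda_a\lambda_b\,\frac{\lambda_a^{p-1}-\lambda_b^{p-1}}{\lambda_b-\lambda_a}.
\]
For $a\ge b$, let $r=\lambda_a/\lambda_b\le1$. Concavity gives $r^{1-p}\le1-(1-p)(1-r)$, so
\begin{equation}\label{beta}
\beta_{ab}=w_a\,\frac{1-r^{1-p}}{1-r}\ge(1-p)w_a .
\end{equation}
At $r=1$ the quotient is read as $1-p$.

Put $y_i=-\rho f_i(Q)$. The first derivative of $F_\rho(Q(t))$ at zero is
\[
\sum_aw_aE_{aa}-\sum_iy_i\tr(P_iE).
\]
It vanishes for every symmetric $E$, which gives (\ref{first}). The second derivative is
\[
-\sum_{a,b}\beta_{ab}E_{ab}^2+\sum_iy_i\tr(P_iEP_iE)+\rho\sum_i(\tr P_iE)^2 ,
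\]
and it is nonnegative. If $\tr(P_iE)=0$ for all $i$, this and (\ref{beta}) give (\ref{second}).

\section{Proof of Lemma \ref{inertia}}\label{AppInertia}

We rescale $H$ so that its positive eigenvalues have sum $m$, and then show that each is less than $2$.

Define the partial transpose of a block matrix by $(K^\Gamma)_{bb'}=K_{b'b}$. The hypotheses give $H^\Gamma=H$. For every $K\succeq0$,
\begin{equation}\label{WH}
-I_n\otimes\ptr K\preceq K^\Gamma\preceq I_n\otimes\ptr K .
\end{equation}
This known inequality expresses the complete positivity of the maps $X\mapsto(\tr X)I\pm X^T$ (see \cite{WH}). We include a proof. By linearity we may assume that $K_{bb'}=\xi_b\xi_{b'}^T$ with $\xi_b\in\R^m$. For $z=(z_1,\dots,z_n)$, the Cauchy--Schwarz inequality gives
\[
|z^TK^\Gamma z|=\Big|\sum_{b,b'}\langle z_b,\xi_{b'}\rangle\langle z_{b'},\xi_b\rangle\Big|
\le\sum_{b,b'}\langle z_b,\xi_{b'}\rangle^2=\sum_bz_b^T(\ptr K)z_b ,
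\]
which is (\ref{WH}).

The rescaling is a variant of operator scaling \cite{Gurvits}, applied to the positive part of an indefinite matrix. For an invertible $T\in\R^{m\times m}$, let $K[T]$ be the matrix with blocks $TK_{bb'}T^T$. The matrix $H[T]$ satisfies the hypotheses of the lemma. It is congruent to $H$, so it has the same number of positive eigenvalues. Write $K=K_+-K_-$ for the spectral decomposition of a symmetric matrix into its positive and negative parts, and put
\[
\varphi(T)=\tr\big((H[T])_+\big)-\log\det(T^TT).
\]
Choose $\alpha>0$ with $\ptr H\succeq\alpha I$. Then $\tr((H[T])_+)\ge\tr H[T]\ge\alpha\|T\|_F^2$. In terms of the singular values $\sigma_j$ of $T$,
\[
\varphi(T)\ge\sum_j(\alpha\sigma_j^2-\log\sigma_j^2).
\]
Hence the continuous function $\varphi$ attains its minimum at some invertible $T_0$. Since $(H[T_0])[T]=H[TT_0]$, we may replace $H$ by $H[T_0]$ and assume that $T_0=I$.

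We have $H[T]\preceq H_+[T]$ and $H_+[T]\succeq0$. Monotonicity of eigenvalues gives $\tr((H[T])_+)\le\tr(H_+[T])$, that is,
\[
\varphi(T)\le\tr\big((\ptr H_+)\,T^TT\big)-\log\det(T^TT),
\]
with equality at $T=I$. So the smooth function on the right is also minimized at $T=I$. Its derivative vanishes there, which gives
\[
\ptr H_+=I_m,\qquad\ptr H_-=I_m-\ptr H\prec I_m .
\]
Applying (\ref{WH}) to $H_+$ and $H_-$, we obtain
\[
H=H^\Gamma=(H_+)^\Gamma-(H_-)^\Gamma\preceq I_n\otimes(\ptr H_++\ptr H_-)\prec2I .
\]
The positive eigenvalues of $H$ are thus less than $2$, and their sum is $\tr H_+=m$. There are therefore more than $m/2$ of them.

\section{Proof of Lemma \ref{calib}}\label{AppCalib}

Put $R=\{0\}\cup G_1\cup G_2$. Split its $2k+1$ coordinates into five parts of size at most $\lceil k/2\rceil$. Extend the union of each two parts to a subset of $R$ of size $k+1$, and call these ten subsets the reference sets. Also fix $W_1\subset G_1$ and $W_2\subset G_2$ of size $k-1$. The set $\mathcal C$ consists of the following subspaces.
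\begin{itemize}
\item[(i)] For each reference set $Y$, the hyperplanes of $\R^Y$ with normals $e_a$ and $e_a+e_b$, for distinct $a,b\in Y$.
\item[(ii)] For each $a\notin R$, the coordinate subspaces on $W_1\cup\{a\}$ and on $W_2\cup\{a\}$.
\item[(iii)] For each $Y=\{0\}\cup G_j$, the hyperplanes of $\R^Y$ with normals $e_a$ for $a\in Y$, and $e_0+e_a$ for $a\in G_j$.
\end{itemize}
Their number is at most $10\binom{k+2}2+2gk+g(2k+1)$, which is within the stated bound. Let $Q$ be as in the lemma. We take $c_0$ small enough for each estimate below.

We first use (i) to control $Q_R$. Let $Y$ be a reference set and $B=\adj(Q_Y)$. By (\ref{hyper}), $B_{aa}=1+O(\delta)$ and $B_{ab}=O(\delta)$ for $a\ne b$. So $\|B-I\|=O(k\delta)$, and
\[
\det Q_Y=(\det B)^{1/k}=1+O(k\delta).
\]
As $Q_Y=\det(Q_Y)B^{-1}$, we get $\|Q_Y-I\|=O(k\delta)$. The five parts divide $Q_R-I$ into 25 blocks, each contained in one of these matrices $Q_Y-I$. Therefore
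\begin{equation}\label{ref}
\|Q_R-I\|=O(k\delta).
\end{equation}
In particular $\frac12I\preceq Q_R\preceq2I$, and $\det Q_{W_l}=1+O(k^2\delta)\ge\frac12$ for $l=1,2$.

Next we use (ii) to bound all entries of $Q$. Write $Q=\Phi^T\Phi$, fix $a\notin R$, and put $v=\Phi e_a$. Choose $x_l\in\R^{W_l}$ so that $\Phi x_l$ is the point of $\Phi\R^{W_l}$ nearest to $v$. Then
\[
\|v-\Phi x_l\|^2=\frac{\det Q_{W_l\cup\{a\}}}{\det Q_{W_l}}\le2e^\delta\le4 .
\]
Since $x_1\perp x_2$, it follows that
\[
\tfrac12\big(\|x_1\|^2+\|x_2\|^2\big)\le\|\Phi x_1-\Phi x_2\|^2\le16 .
\]
Hence $\|\Phi x_1\|^2\le2\|x_1\|^2\le64$, and $\|v\|\le10$. The columns indexed by $R$ satisfy this bound too. So every entry of $Q$ has absolute value at most $100$.

Finally we use (iii). Let $Y=\{0\}\cup G_j$ and $B=\adj(Q_Y)$. By (\ref{hyper}), $B_{aa}=1+O(\delta)$ for $a\in Y$, and $B_{0a}=O(\delta)$ for $a\in G_j$. By (\ref{ref}), $Q_{00}=1+O(k\delta)$. The $(0,0)$ entry of $BQ_Y=\det(Q_Y)I$ now gives
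\[
\det Q_Y=B_{00}Q_{00}+\sum_{a\in G_j}B_{0a}Q_{a0}=1+O(k\delta).
\]
Thus $Q_Y$ is positive definite. Write $Q_Y^{-1}=B/\det Q_Y=I+\Delta$. Then $\Delta_{aa}=O(k\delta)$ for all $a\in Y$, and $\log\det(I+\Delta)=O(k\delta)$. So $\eta(I+\Delta)=O(k^2\delta)$, and (\ref{eta}) gives $\|\Delta\|_F^2=O(k^2\delta)$. In particular $\|\Delta\|\le\frac12$. In the identity
\[
Q_Y-I=-\Delta+\Delta^2(I+\Delta)^{-1},
\]
the last matrix is positive semidefinite and has trace at most $2\|\Delta\|_F^2$. Consequently
\[
\sum_{a\in Y}|Q_{aa}-1|\le\sum_{a\in Y}|\Delta_{aa}|+2\|\Delta\|_F^2=O(k^2\delta),
\]
which proves (\ref{diag}).

\end{document}
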